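\documentclass{ifacconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}

\def\mc{\mathcal}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\EE}{\mathbb E}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy
\begin{frontmatter}
\title{Performance Limits for Negative Imaginary Systems under Switched Control with Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how much switching can improve the robust control of negative imaginary (NI) systems. The plants are single-input single-output undamped flexible structures with resonances in a given band and DC gain at most $g$. Performance is the worst-case $L_2$ gain from actuator and sensor disturbances to the plant input and output. When the number of resonances is unrestricted, we show that no switched or nonlinear controller with fading memory guarantees a gain below a number $\gamma_*$, for any $g>0$, while linear controllers approach $\gamma_*$ as $g\to0$. Without frequency weighting, $\gamma_*$ is determined by a conformal map and equals $(2/\pi^2)\ln\Lambda+O(1)$, where $\Lambda$ is the ratio of the band edges. In the same unweighted problem, if the number of resonances is bounded and $g$ is small enough, a switched NI controller with fading memory guarantees any prescribed gain above $\sqrt2$, on any band.
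\end{abstract}
\end{frontmatter}

\section{Introduction}
Negative imaginary (NI) systems theory \citep{lanzon2008,petersen2010,xiong2010} deals with flexible structures whose force actuators and position sensors are colocated. Its strength is that one strictly negative imaginary (SNI) controller stabilizes all such structures that satisfy a DC gain condition. Neither the frequencies of the resonances nor their number needs to be known.

The theory was carried over to nonlinear systems by \citet{ghallab2018} and to switched systems by \citet{shi2023switching}. A reason for admitting switching is the hope of better performance. The leading example is the hybrid integrator-gain system (HIGS) of \citet{deenen2017}, whose describing function has less phase lag than Bode's gain-phase relation allows. Reset elements and HIGS can remove overshoot that linear control cannot \citep{beker2001,eijnden2020}. HIGS are also NI, and have been used to damp microelectromechanical devices \citep{shi2023higs,shi2026}. These NI results prove stability, and support the performance claims by simulation or experiment. They leave open whether switching improves the performance that can be \emph{guaranteed} over a class of NI plants.

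Linear and nonlinear controllers have been compared for other uncertainty classes. Nonlinear control brings no advantage in several problems with a known plant, norm bounded uncertainty or integral quadratic constraints \citep{khargonekar1986,poolla1987,petersen2000}. It can help when the plant has constant unknown parameters \citep{poolla1995,shakouri2026}. An uncertain flexible structure has constant real parameters, but arbitrarily many of them, so neither line of work applies. Linearization at the origin does not help either, since a HIGS is not differentiable there.

The present paper answers the question for single-input single-output undamped structures with resonances in a given band and DC gain at most $g$. The performance measure is the closed-loop gain used in $H_\infty$ loop shaping. The main result is that a controller with fading memory cannot guarantee a smaller gain than the number $\gamma_*$ which linear controllers approach as $g\to0$. The controller need not be continuous, finite-dimensional or NI. Fading memory may be replaced by a state bound together with robustness to errors in the controller state. In the unweighted case we compute $\gamma_*$, which grows logarithmically with the ratio of the band edges, and we show where the limit comes from. If the number of resonances is bounded and $g$ is small enough, a switched controller in the class of \citet{shi2023switching} guarantees any prescribed gain above $\sqrt2$. Stable linear controllers cannot go below $\gamma_*$ even for one resonance. Thus switching can improve the guarantee by an arbitrarily large factor, but the advantage is lost when the number of resonances is unrestricted. To our knowledge, neither conclusion was known.

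The proof uses multiple-input describing functions and Gaussian linearization, which are classical tools of approximate analysis \citep{bussgang1952,gelb1968}. Here they give a rigorous bound. A fixed point argument selects a multi-tone signal for which the linearized controller meets the specification at every frequency, and a structure with many weak resonances realizes that signal in closed loop. Building a worst-case system from narrow-band signals is familiar from robust performance analysis; see \citet{tikku1995}.

Section \ref{sec:pre} states the problem and Section \ref{sec:lin} solves it for linear controllers. Section \ref{sec:main} contains the main result. Section \ref{sec:few} treats a bounded number of resonances. Section \ref{sec:ex} applies the results to the HIGS, and Section \ref{sec:con} lists what remains open.

\textbf{Notation}: $j=\sqrt{-1}$, $|\cdot|$ is the Euclidean norm and $\EE$ is expectation. For an interval $I$, $\|\cdot\|_I$ is the $L_2(I)$ norm and $1_I$ is the indicator function. The norm and inner product of $L_2[0,T]$ are $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$, and $\pow(a)=\limsup_{T\to\infty}T^{-1/2}\|a\|_T$. A transfer function is called stable if it is real-rational and proper, with no poles in $\re s\ge0$. $H_2$ and $H_\infty$ are the Hardy spaces of the right half plane. The constant $C$ may change from line to line.

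\section{Preliminaries}\label{sec:pre}
\begin{definition}\citep{lanzon2008}
A stable scalar transfer function $K$ is SNI if $\im K(j\omega)<0$ for all $\omega>0$.
\end{definition}

\begin{definition}\label{def:osni}\citep{shi2023switching}
A system with state $\xi$, input $v$ and output $u$, which switches among finitely many state equations, is switched output strictly negative imaginary (OSNI) with common storage function $V\ge0$ if, for some $\epsilon_0>0$, every subsystem satisfies $\dot V(\xi)\le v\dot u-\epsilon_0\dot u^2$.
\end{definition}

Fix a band $B=[\omega_a,\omega_b]$ with $0<\omega_a<\omega_b$, and put $\Lambda=\omega_b/\omega_a$. The plants are the lossless NI systems
\begin{equation}\label{eq:plant}
G(s)=\sum_k\frac{c_k\Omega_k^2}{s^2+\Omega_k^2},\qquad c_k>0,\quad \Omega_k\in B.
\end{equation}
Let $\mc G_N(g)$ consist of those with at most $N$ terms and $G(0)\le g$, and let $\mc G(g)=\bigcup_N\mc G_N(g)$. Away from its poles, $G$ is real on the imaginary axis, and $\im G\le0$ in the closed first quadrant.

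Fix a stable weight $W$ with no zeros on $jB$. The unweighted case is $W=1$. A controller $\mc K$ is a causal map from continuous signals on $[0,\infty)$ to locally square integrable ones. The positive feedback loop is
\begin{equation}\label{eq:loop}
y=WGf,\quad u=\mc Kv,\quad f=u+d,\quad v=y-n,
\end{equation}
with zero initial plant state. Here $d$ and $n$ are the actuator and sensor disturbances. Write $x=(f,y)$ and $w=(u,v)$, so that $x-w=(d,n)$. Every locally square integrable $f$ and continuous $v$ define a trajectory of (\ref{eq:loop}).

\begin{definition}\label{def:gain}
The controller $\mc K$ guarantees the gain $\gamma\ge1$ on a set of plants if
\begin{equation}\label{eq:gain}
\|x\|_T\le\gamma\|x-w\|_T
\end{equation}
for all plants in the set, all trajectories and all $T>0$.
\end{definition}

The reciprocal of this gain is the stability margin of loop shaping and of gap metric theory \citep{mcfarlane1992,georgiou1997}. Our lower bounds use only the weaker inequality $\pow(x)\le\gamma\pow(x-w)$, so they also hold if a bias is allowed in (\ref{eq:gain}). Since the plant is linear, $x$ can be scaled without changing $w$. We exploit this as follows.

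\begin{lemma}\label{lem:angle}
Let $x,w$ lie in a real inner product space, and let $\gamma\ge1$, $\epsilon\ge0$. If $\|\lambda x\|\le\gamma\|\lambda x-w\|+\epsilon$ for all real $\lambda$, then $\|w\|\le\gamma\|x-w\|+\epsilon$.
\end{lemma}
\begin{pf}
This is clear if $x\perp w$. Otherwise let $\alpha<\pi/2$ be the angle between the lines spanned by $x$ and $w$, and choose $\lambda$ with $\lambda x-w\perp w$. Then $\|w\|/\cos\alpha\le\gamma\|w\|\tan\alpha+\epsilon$. Multiply by $\cos\alpha$ and use $\|w\|\sin\alpha\le\|x-w\|$. \hfill $\blacksquare$
\end{pf}

\section{The best gain for linear controllers}\label{sec:lin}
For $\omega\ge0$, define the cone
\begin{equation*}
\Gamma(\omega)=\begin{cases}\{\lambda(a_1,W(j\omega)a_2):\lambda\in\mathbb C,\ a\in\mathbb R^2\},&\omega\in B,\\ \mathbb C\times\{0\},&\omega\notin B.\end{cases}
\end{equation*}
The next lemma shows that plants with small DC gain can approximately produce input-output pairs in these cones, independently at finitely many frequencies.

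\begin{lemma}\label{lem:interp}
Let $g>0$, let $\omega_1,\dots,\omega_k$ be distinct interior points of $B$, and let $r_1,\dots,r_k$ be nonzero real numbers. Put $\Omega_l=\omega_l(1+cr_l/2)$ and
\begin{equation*}
G_c=\sum_{l=1}^k\frac{c\,\Omega_l^2}{s^2+\Omega_l^2},\qquad F_c=\frac{(1,WG_c)}{1+sG_c}.
\end{equation*}
For small $c>0$, we have $G_c\in\mc G_k(g)$, the filter $F_c$ is stable, and each of its outputs is a pair $x=(f,y)$ for $G_c$. Also, $F_c(j\omega)$ is bounded uniformly in $\omega$ and $c$. As $c\to0$,
\begin{equation}\label{eq:Flimit}
F_c(j\omega_l)\to\frac{(r_l,W(j\omega_l))}{r_l+j\omega_l},
\end{equation}
and $F_c(j\omega)\to(1,0)$ at every other $\omega\ge0$.
\end{lemma}
\begin{pf}
Since $sG_c$ is positive real, $M=1/(1+sG_c)$ is stable and $|M(j\omega)|\le1$. Since $M(0)=1$, the function $G_cM=(1-M)/s$ is stable too. Its modulus at $j\omega$ is at most $\min\{|G_c(j\omega)|,1/\omega\}$, and $|G_c(j\omega)|\le4g/3$ for $\omega\le\omega_a/2$. Finally, $G_c(j\omega_l)\to1/r_l$, and $G_c(j\omega)\to0$ at every other $\omega\ge0$. \hfill $\blacksquare$
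\end{pf}

As $r_l$ varies, the complex multiples of the limit in (\ref{eq:Flimit}) are dense in $\Gamma(\omega_l)$.

Let $\rho(\omega;z_1,z_2)$ be the distance from $(z_1,z_2)\in\mathbb C^2$ to $\Gamma(\omega)$. It is homogeneous and $1$-Lipschitz in $(z_1,z_2)$, and $\rho\le|z_2|$. For $\omega\in B$, put $\psi(\omega)=\arg W(j\omega)$. For $0<\theta\le\pi/4$, let
\begin{equation*}
\mathbb D_\theta=\{z:-\im z\ge\sin\theta\cos\theta\,(1+|z|^2)\}.
\end{equation*}
This is the closed disc whose diameter runs from $-j\tan\theta$ to $-j\cot\theta$. It lies in the interior of $\mathbb D_{\theta'}$ when $\theta'<\theta$.

\begin{lemma}\label{lem:geom}
Let $0<\theta\le\pi/2$. For $\omega\notin B$, the inequality
\begin{equation}\label{eq:geom}
\rho(\omega;z,1)^2\ge\sin^2\theta\,(1+|z|^2)
\end{equation}
is equivalent to $|z|\le\cot\theta$. For $\omega\in B$, it holds if and only if $\theta\le\pi/4$ and $e^{j\psi(\omega)}z\in\mathbb D_\theta\cup(-\mathbb D_\theta)$.
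\end{lemma}
\begin{pf}
Outside $B$ we have $\rho=1$. On $B$, put $\zeta=e^{j\psi}z$. Then $\rho^2=\min_\alpha|\zeta\sin\alpha-\cos\alpha|^2$ is the smaller eigenvalue of a real symmetric $2\times2$ matrix with trace $1+|z|^2$ and determinant $(\im\zeta)^2$. It is at least $\sin^2\theta$ times the trace exactly when $\theta\le\pi/4$ and $|\im\zeta|\ge\sin\theta\cos\theta\,(1+|z|^2)$. \hfill $\blacksquare$
\end{pf}

\begin{definition}\label{def:feas}
An angle $\theta\in(0,\pi/4]$ is feasible if some stable $K$ satisfies
\begin{equation}\label{eq:feas}
\begin{aligned}
|K(j\omega)|&\le\cot\theta&&\text{for all }\omega,\\
e^{j\psi(\omega)}K(j\omega)&\in\mathbb D_\theta&&\text{for all }\omega\in B.
\end{aligned}
\end{equation}
The number $\gamma_*$ is the infimum of $1/\sin\theta$ over feasible $\theta$.
\end{definition}

\begin{theorem}\label{thm:lin}
1. For each $\gamma>\gamma_*$, there are $g>0$ and a stable linear controller that guarantees the gain $\gamma$ on $\mc G(g)$.

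2. If a stable linear controller guarantees the gain $\gamma$ on $\mc G_1(g)$ for some $g>0$, then $\gamma\ge\gamma_*$.
\end{theorem}
\begin{pf}
For part 1, take $K$ and $\theta$ satisfying (\ref{eq:feas}), and $\theta'<\theta$, with $1/\sin\theta'<\gamma$. There is a neighbourhood $U$ of $jB$ in the closed first quadrant on which $W\ne0$ and $KW/|W|\in\mathbb D_{\theta'}$. On $U$ we have $\im(1/(KW))>0\ge\im G$, so $KWG\ne1$, and no pole of $G$ is cancelled. In the rest of the quadrant $|G|\le Cg$, uniformly over $\mc G(g)$. Hence the loop is stable for small $g$. Its gain at $s=j\omega$ is
\begin{equation}\label{eq:freqgain}
\frac{\sqrt{1+|K|^2}\sqrt{1+|WG|^2}}{|1-KWG|}.
\end{equation}
This is $|(K,1)|$ divided by the distance from $(K,1)$ to the complex line through $(1,WG)$. As $G(j\omega)$ is real, the calculation in Lemma \ref{lem:geom} bounds it by $1/\sin\theta'$ on $U$. Elsewhere it is at most $1/\sin\theta+O(g)$.

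For part 2, let $\omega>0$ differ from the band edges. Let $v$ be a sinusoid of frequency $\omega$. Let $x$ be the response of $F_c$, with $k=1$, to another sinusoid of that frequency, taking $\omega_1=\omega$ if $\omega\in B$. Letting $T\to\infty$ and then $c\to0$ gives $|\hat x|\le\gamma|\hat x-(K(j\omega),1)|$ for all $\hat x\in\Gamma(\omega)$. By Lemma \ref{lem:angle}, $z=K(j\omega)$ satisfies (\ref{eq:geom}) with $\sin\theta=1/\gamma$. The discs $\pm\mathbb D_\theta$ are disjoint, so by continuity $K$ or $-K$ satisfies (\ref{eq:feas}). \hfill $\blacksquare$
\end{pf}

We now compute $\gamma_*$ for $W=1$. For $0<\theta<\pi/4$, the domain
\begin{equation*}
Q_\theta=\{|z|<\cot\theta\}\setminus\big(\mathbb D_\theta\cup(-\mathbb D_\theta)\big)
\end{equation*}
is simply connected, because both discs touch the outer circle. Let $K_\theta$ map the right half plane conformally onto $Q_\theta$ and be real and decreasing on the positive axis. It is unique up to scaling of $s$, and it extends continuously to the boundary.

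As $\omega$ increases from $0$ to $\infty$, the point $K_\theta(j\omega)$ first follows the outer circle from $\cot\theta$ to $-j\cot\theta$. It then goes once counterclockwise around $\mathbb D_\theta$, while $\omega$ runs through an interval $[a,b]$. Finally, it follows the outer circle to $-\cot\theta$. Define $\Lambda(\theta)=b/a$ and
\begin{equation*}
Y(\theta)=\artanh(\sin2\theta),\qquad \mu(\Lambda)=\frac{\mathsf K(\sqrt{1-\Lambda^{-2}})}{2\,\mathsf K(\Lambda^{-1})},
\end{equation*}
where $\mathsf K(k)$ is the complete elliptic integral of the first kind with modulus $k$.

\begin{theorem}\label{thm:value}
Suppose $W=1$.

1. We have $\gamma_*=1/\sin\theta_*$, where $\theta_*=\sup\{\theta:\Lambda(\theta)\ge\Lambda\}$ lies in $(0,\pi/4)$ and satisfies
\begin{equation}\label{eq:bounds}
\frac{\pi-2\theta_*}{Y(\theta_*)}\le\mu(\Lambda)\le\frac{\pi}{Y(\theta_*)}.
\end{equation}
Hence $\gamma_*>\sqrt2$, and $\gamma_*=(2/\pi^2)\ln\Lambda+O(1)$ as $\Lambda\to\infty$.

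2. The controller in part 1 of Theorem \ref{thm:lin} can be chosen SNI.

3. For each fixed $g>0$, an SNI controller guarantees the gain $(4/\pi^2+o(1))\ln\Lambda$ on $\mc G(g)$ as $\Lambda\to\infty$.
\end{theorem}
\begin{pf}
We first note an approximation property. Regard $K_\theta$ as a function $k(z)$ of $z=(1-s)/(1+s)$. For $r<1$, the Taylor polynomials of $k(rz)$ of high degree are real and univalent on the closed unit disc. Their imaginary parts therefore vanish only for real $z$. Thus $K_\theta$ is a uniform limit of SNI functions, each of which has negative imaginary part in $\{\re s\ge0,\ \im s>0\}$.

If $\Lambda(\theta)\ge\Lambda$, scale $s$ so that $B\subset[a,b]$. Then $K_\theta$ satisfies (\ref{eq:feas}), so each $\theta'<\theta$ is feasible with an SNI function.

If $\Lambda(\theta)<\Lambda$, scale $s$ so that $[a,b]\subset B$. We show that no $\theta'>\theta$ is feasible, using the winding number test of $H_\infty$ optimization \citep{helton1998}. For $\omega\in[a,b]$, let $e(\omega)$ be the outer unit normal of $\mathbb D_\theta$ at $K_\theta(j\omega)$. For other $\omega\ge0$, let it be that of the disc $|z|\le\cot\theta$. Then $e$ is continuous, and its argument increases by $-\pi/2+2\pi-\pi/2=\pi$ on $[0,\infty]$.

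If a stable $K$ satisfied (\ref{eq:feas}) for $\theta'$, then $K(j\omega)$ would lie in the interior of the relevant disc. Hence $\re[(K_\theta-K)(j\omega)/e(\omega)]>0$ on $[0,\infty]$. By conjugate symmetry, the argument of $K_\theta-K$ would increase by $2\pi$ as $s$ moves up the whole imaginary axis. By the argument principle, this change is $-2\pi$ times the number of zeros in the right half plane, a contradiction.

Next we estimate $\Lambda(\theta)$. The curves joining $j[a,b]$ to $-j[a,b]$ in the right half plane have conformal modulus $\mu(b/a)$, as the elliptic integral map onto a rectangle shows; see \citet{ahlfors1973} for moduli. Under $z=\tan(\zeta/2)$,
\begin{equation*}
\frac{2\im z}{1+|z|^2}=\tanh\im\zeta,\quad |z|^2=\frac{\cosh\im\zeta-\cos\re\zeta}{\cosh\im\zeta+\cos\re\zeta}.
\end{equation*}
So $Q_\theta$ corresponds to a subset of the rectangle $|\re\zeta|<\pi$, $|\im\zeta|<Y(\theta)$ which contains the part $|\re\zeta|<\pi-2\theta$. The two small circles correspond to the horizontal sides. Comparison with these two rectangles gives
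\begin{equation*}
(\pi-2\theta)/Y(\theta)\le\mu(\Lambda(\theta))\le\pi/Y(\theta).
\end{equation*}
The function $\mu$ increases from $0$ to $\infty$ on $(1,\infty)$, so $0<\theta_*<\pi/4$. The two cases above show that $\theta_*$ is the supremum of the feasible angles, and they prove part 2. Approaching $\theta_*$ from either side gives (\ref{eq:bounds}). The asymptotic formula follows from $Y(\theta)=2\theta+O(\theta^3)$ and $\mu(\Lambda)=\pi^{-1}\ln(4\Lambda)+o(1)$.

For part 3, choose $\theta=(1-o(1))\pi^2/(4\ln\Lambda)$ with $(\pi-6\theta)/(2Y(\theta))\ge\mu(\Lambda/\theta)$. Let $\zeta(s)$ map the right half plane onto the rectangle $-\pi+3\theta<\re\zeta<-3\theta$, $|\im\zeta|<Y(\theta)$, and be real and decreasing on the positive axis. After scaling, the lower side corresponds to a frequency interval $[a,b]\supset[\omega_a,\omega_b/\theta]$. Put $K=\tan(\zeta/2)$. It is negative on $[0,\infty]$ and has negative imaginary part elsewhere in the closed first quadrant. Hence $KG\ne1$ there.

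The quantity (\ref{eq:freqgain}) equals $1/\sin(\chi/2)$, where $\chi$ is the distance from $K$ to $1/G$ on the unit Riemann sphere. Take the real axis as the equator, so that $\re\zeta$ is the longitude. For $\omega\in[a,b]$, the latitude of $K$ is $-2\theta$. For $\omega<a$, its longitude is $-3\theta$, while $1/G>0$. For $\omega>b$, its longitude is $-\pi+3\theta$, while $|G|\le g\theta^2/(1-\theta^2)$. So $\chi\ge2\theta$ in all cases when $\theta$ is small. The SNI approximants of $K$ keep the sign properties, and lose arbitrarily little in $\chi$. \hfill $\blacksquare$
\end{pf}

\section{The best gain for switched and nonlinear controllers}\label{sec:main}
This section shows that $\gamma_*$ is also a lower bound for large classes of nonlinear controllers.

\begin{definition}\label{def:fm}
A controller has finite memory if there are $L,h,C>0$ and a Borel function $\Phi:\mathbb R\times C[-L,0]\to\mathbb R$, of period $h$ in its first argument, such that $|\Phi(t,a)|\le C(1+\max|a|)$ and $u(t)=\Phi(t,v(t+\cdot))$ for $t\ge L$.
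\end{definition}

Let $\mc K$ guarantee the gain $\gamma$ on $\mc G(g)$. We need \emph{one} of the following two assumptions.

\textbf{Assumption I} (fading memory): For each $\epsilon>0$, there is a finite memory controller $\mc K'$ with $\pow(\mc Kv-\mc K'v)\le\epsilon(1+\pow(v))$ for all $v$.

\textbf{Assumption II} (robustness to state errors): The controller is a time-invariant or periodic state-space system, possibly hybrid. Its state $\xi$ lies in a normed space, $\xi(0)=0$, and its output is a Borel function of time and the input. There are $C,\lambda>0$ such that
\begin{equation}\label{eq:iss}
\|\xi(t)\|^2+u(t)^2\le C\Big(1+v(t)^2+\int_0^te^{-\lambda(t-s)}v(s)^2ds\Big).
\end{equation}
There is also a constant $\kappa$ such that, if jumps $\Delta_k$ are added to the state at times $t_k$ at least one unit apart, then for all plants in $\mc G(g)$ and all trajectories,
\begin{equation}\label{eq:jumps}
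\pow(x)\le\gamma\pow(x-w)+\kappa\limsup_{T\to\infty}\Big(\frac1T\sum_{t_k\le T}\|\Delta_k\|^2\Big)^{\frac12}.
\end{equation}

\begin{remark}
Assumption I is a mean-square version of the fading memory property; compare \citet{boyd1985} and \citet{shamma1993}. It holds for stable linear controllers, by truncation of the impulse response, and for the HIGS; see Section \ref{sec:ex}. In Assumption II, $\kappa$ may be arbitrarily large, but it must not depend on the plant. Neither assumption requires continuity or the NI property. A controller that identifies the plant over an unbounded time may violate both, and we make no claim about such controllers.
\end{remark}

Given $\epsilon\in(0,1)$ and $h>0$, a \emph{test signal} is a random process
\begin{equation}\label{eq:test}
v(t)=\sum_{l=1}^m\sqrt{2p_l}\cos(\omega_lt+\phi_l)+\eta(t),\qquad t\in\mathbb R,
\end{equation}
with $p_l\ge0$ and $\sum p_l=1$. The frequencies $\omega_l$ are positive, none is a band edge, and at least one lies in $B$. The numbers $\omega_1,\dots,\omega_m,2\pi/h$ are rationally independent. The phases $\phi_l$ are independent and uniform. The noise $\eta$ is independent of them and is the stationary solution of $d\eta=-\eta\,dt+\sqrt2\,\epsilon\,d\beta$, where $\beta$ is a Brownian motion. Its variance is $\epsilon^2$.

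For a finite memory controller of period $h$, take an independent clock phase $\tau$, uniform on $[0,h)$, and put $u(t)=\Phi(t+\tau,v(t+\cdot))$. The phases, clock and noise form the product of an ergodic torus flow and a mixing flow, which is ergodic. The shift by $h$ of the phases and noise is ergodic for the same reason. Hence the time averages used below for the actual controller, with $\tau=0$, almost surely equal expectations for this stationary version. Define
\begin{equation*}
\hat u_l=\sqrt2\,\EE[u(0)e^{-j\phi_l}],\qquad \sigma_u^2=\EE u(0)^2.
\end{equation*}
Bessel's inequality gives $\sum|\hat u_l|^2\le\sigma_u^2$.

\begin{lemma}\label{lem:necessary}
Suppose $\mc K$ guarantees the gain $\gamma$ on $\mc G(g)$ and satisfies Assumption I or II. For each $\epsilon\in(0,1)$, there is a finite memory controller $\mc K_\epsilon$, of some period $h$, whose response to every test signal with parameters $\epsilon,h$ satisfies
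\begin{equation}\label{eq:necessary}
\sqrt{1+\sigma_u^2}\le\gamma\Big(\sum_l\rho(\omega_l;\hat u_l,\sqrt{p_l})^2\Big)^{\frac12}+(\gamma+1)\epsilon.
\end{equation}
\end{lemma}
\begin{pf}
We first find $\mc K_\epsilon$ such that, for every test signal and with $w=(\mc K_\epsilon v,v)$, almost surely
\begin{equation}\label{eq:reduced}
\pow(x)\le\gamma\pow(x-w)+\epsilon
\end{equation}
for all plants in $\mc G(g)$ and all $f$. Under Assumption I, use the tolerance $\epsilon/(3\gamma)$ and note that $\pow(v)\le2$.

Under Assumption II, reset the state to zero at the times $kL$, where $L\ge1$ is a multiple of the period. By (\ref{eq:iss}), this gives a finite memory controller with $h=L$. By (\ref{eq:iss}) and the ergodic theorem, the limiting average of $\|\Delta_k\|^2$ is at most $C(3+2/\lambda)$. So the last term of (\ref{eq:jumps}) is $O(L^{-1/2})$, uniformly over test signals, and (\ref{eq:reduced}) holds for large $L$.

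Now remove the tones from the output of $\mc K_\epsilon$:
\begin{equation*}
\nu(t)=u(t)-\sqrt2\sum_l\re\big(\hat u_le^{j(\omega_lt+\phi_l)}\big).
\end{equation*}
The process $\nu(t)e^{-j(\omega_lt+\phi_l)}$ is stationary and ergodic, with mean zero. Its time average therefore tends to zero in mean square. This says that the spectral measure of $\nu$ has no atom at $\pm\omega_l$.

Apply Lemma \ref{lem:interp} to those $\omega_l$ that lie in $B$. For complex numbers $\lambda_1,\dots,\lambda_m$, let
\begin{equation*}
x=F_c\Big[\nu+\sqrt2\sum_l\re\big(\lambda_le^{j(\omega_lt+\phi_l)}\big)\Big].
\end{equation*}
Up to a transient of zero power, $x-w$ is the sum of three terms:
\begin{itemize}
\item the signal $(F_c-(1,0))\nu$, whose power tends to zero as $c\to0$, by dominated convergence for the spectral measure;
\item the signal $(0,-\eta)$, for which $\pow=\epsilon$;
\item tones with complex root-mean-square amplitudes $\lambda_lF_c(j\omega_l)-(\hat u_l,\sqrt{p_l})$.
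\end{itemize}
Choose $r_l$ and $\lambda_l$, and then a small $c$, so that $\lambda_lF_c(j\omega_l)$ approximates a nearest point of $\Gamma(\omega_l)$ to $(\hat u_l,\sqrt{p_l})$. Then $\pow(x-w)$ exceeds $(\sum_l\rho^2)^{1/2}+\epsilon$ by arbitrarily little.

On the span of $x$ and $w$, $\pow$ comes from an inner product, since all the time averages converge. Also, (\ref{eq:reduced}) holds for every multiple of $x$. Lemma \ref{lem:angle} and $\pow(w)^2=\sigma_u^2+1+\epsilon^2$ give (\ref{eq:necessary}). \hfill $\blacksquare$
\end{pf}

The describing function for a single tone need not be the frequency response of a causal system. The next lemma shows that causality returns when every tone is weak.

\begin{lemma}\label{lem:response}
Fix $\epsilon$ and a finite memory controller. To each test signal one can assign an entire function $K$, real on the real axis, with the following properties.

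1. $|K(s)|\le\sigma_uC_0(s)$, where $C_0$ is locally bounded and depends only on $\epsilon$ and $L$. Also, $K/(s+1)$ has $H_2$ norm at most $\sigma_u/\epsilon$.

2. For fixed frequencies, $K(s)$ is continuous in $p=(p_l)$.

3. If all $\omega_l\le\bar\omega$, then
\begin{equation}\label{eq:response}
|\hat u_l-\sqrt{p_l}\,K(j\omega_l)|\le C_1p_l,
\end{equation}
where $C_1$ depends only on the controller, $\epsilon$ and $\bar\omega$.
\end{lemma}
\begin{pf}
For $a\in C^1[-L,0]$, define the Gaussian variable
\begin{equation*}
X(a)=\frac{a(-L)\eta(-L)}{\epsilon^2}+\frac1{\sqrt2\,\epsilon}\int_{-L}^0(\dot a+a)\,d\beta .
\end{equation*}
It is a function of $\eta$ on $[-L,0]$, and $\EE[X(a)\eta(t)]=a(t)$ there. Put $[a,a']=\EE[X(a)X(a')]$, and for real $a$ put $R(a)=\exp(X(a)-[a,a]/2)$. The Cameron--Martin theorem \citep{bogachev1998} states that the law of $\eta+a$ on $[-L,0]$ has density $R(a)$ with respect to that of $\eta$. So, for Borel functions $F$ of linear growth,
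\begin{align}
\EE F(\eta+a)&=\EE[F(\eta)R(a)],\label{eq:cm1}\\
\EE[F(\eta+a)X(a')]&=\EE[F(\eta)(X(a')-[a,a'])R(a)].\label{eq:cm2}
\end{align}

Let $e_s(t)=e^{st}$ and define $K(s)=\EE[u(0)X(e_s)]$. This function is entire, and the Cauchy--Schwarz inequality gives the first bound in part 1. For $\re s>0$, let
\begin{equation*}
X_s=\frac{s+1}{\sqrt2\,\epsilon}\int_{-\infty}^0e^{st}d\beta(t).
\end{equation*}
Then $\EE[X_s\eta(t)]=e^{st}$ for $t\le0$. So the Gaussian variable $X_s-X(e_s)$ is independent of $\eta$ on $[-L,0]$, and hence of $u(0)$. It follows that $K(s)=\EE[u(0)X_s]$. The functional $a\mapsto\EE[u(0)\int_{-\infty}^0a\,d\beta]$ has norm at most $\sigma_u$ on $L_2(-\infty,0]$. By the Riesz representation theorem, $K/(s+1)$ is the Laplace transform of a function of $L_2$ norm at most $\sigma_u/(\sqrt2\,\epsilon)$. This proves part 1.

For part 2, condition on the phases and the clock, and apply (\ref{eq:cm2}) with $a$ equal to the sum of all the tones. The right side depends on $p$ only through $[a,e_s]$ and $R(a)$. These are continuous in $p$ in every moment, uniformly in the phases.

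For part 3, let $a$ be the $l$th tone and put $u'=\Phi(\tau,v-a)$, which does not involve $\phi_l$. The sum $r$ of the other tones satisfies $\max r^2\le C\int_{-L}^0(r^2+\dot r^2)$, and this integral has mean at most $L(1+\bar\omega^2)$. Hence $\EE u'^2\le C$, independently of $m$ and $p$. Since $[a,a]\le Cp_l\le C$,
\begin{equation*}
\EE(R(a)-1-X(a))^2\le Cp_l^2,\qquad \EE(R(a)-1)^4\le Cp_l^2 .
\end{equation*}
By (\ref{eq:cm1}), $\hat u_l=\sqrt2\,\EE[u'R(a)e^{-j\phi_l}]$. Averaged over $\phi_l$, the factor $e^{-j\phi_l}$ gives zero, and $\sqrt2\,ae^{-j\phi_l}$ gives $\sqrt{p_l}\,e_{j\omega_l}$. Therefore
\begin{equation*}
\hat u_l=\sqrt{p_l}\,\EE[u'X(e_{j\omega_l})]+O(p_l).
\end{equation*}
By (\ref{eq:cm2}) and H\"older's inequality, $K(j\omega_l)=\EE[u'X(e_{j\omega_l})]+O(\sqrt{p_l})$. These two estimates give (\ref{eq:response}). \hfill $\blacksquare$
\end{pf}

\begin{theorem}\label{thm:main}
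Let $g>0$. Suppose a controller guarantees the gain $\gamma$ on $\mc G(g)$ and satisfies Assumption I or Assumption II. Then $\gamma\ge\gamma_*$.
\end{theorem}
\begin{pf}
Fix $\epsilon>0$ so small that $\delta=8(\gamma+1)^2\epsilon<1$, and take $\mc K_\epsilon$ from Lemma \ref{lem:necessary}. Since $\rho(\omega_l;\hat u_l,\sqrt{p_l})\le\sqrt{p_l}$, inequality (\ref{eq:necessary}) gives $\sigma_u\le2\gamma+1$. By Lemma \ref{lem:response}, the functions $K$ of all test signals are locally uniformly bounded, and the functions $K/(s+1)$ are bounded in $H_2$. The rest of the proof has three steps.

\emph{Step 1: an averaged inequality.} Fix $\bar\omega>\omega_b$ and a positive integer $m_0$ with $C_1/\sqrt{m_0}\le\epsilon$. Take $m\ge m_0$ test frequencies in $(0,\bar\omega)$, and let
\begin{equation*}
\mc P=\Big\{p\in\mathbb R^m:0\le p_l\le1/m_0,\ \sum p_l=1\Big\}.
\end{equation*}
Write $K_l=K(j\omega_l)$. For $p\in\mc P$, (\ref{eq:response}) gives $\sum|\hat u_l-\sqrt{p_l}K_l|^2\le\epsilon^2$. By (\ref{eq:necessary}), Bessel's inequality and the Lipschitz property of $\rho$,
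\begin{align*}
\Big(\sum p_l(1+|K_l|^2)\Big)^{\frac12}\le{}&\gamma\Big(\sum p_l\,\rho(\omega_l;K_l,1)^2\Big)^{\frac12}\\&+2(\gamma+1)\epsilon .
\end{align*}
Define $q(\omega,z)=1+|z|^2-\gamma^2\rho(\omega;z,1)^2$ and $q_l(p)=q(\omega_l,K_l)$. Squaring, and using $\rho(\omega;z,1)\le1$, gives
\begin{equation}\label{eq:average}
\sum_lp_lq_l(p)\le\delta\qquad\text{for all }p\in\mc P.
\end{equation}

\emph{Step 2: a pointwise inequality.} The function $K$ depends on $p$, so the controller could satisfy (\ref{eq:average}) by behaving badly wherever the signal has little power. We choose $p$ to prevent this. By Lemma \ref{lem:response}, the map that projects $p+(q_l(p))_l$ onto $\mc P$ is continuous. Brouwer's theorem gives a fixed point $p^*$. The variational characterization of the projection and (\ref{eq:average}) yield
\begin{equation*}
\sum_lp_lq_l(p^*)\le\sum_lp^*_lq_l(p^*)\le\delta\qquad\text{for all }p\in\mc P.
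\end{equation*}
Since $p$ may be uniform on any $m_0$ indices, fewer than $m_0$ of the numbers $q_l(p^*)$ exceed $\delta$.

The number $m_0$ does not depend on $m$. Choose a sequence of frequency sets such that every open subinterval of $(0,\bar\omega)$ eventually contains at least $m_0$ of the frequencies. By Montel's theorem, a subsequence of the functions $K$ belonging to the fixed points converges locally uniformly. The function $q$ is continuous on $B\times\mathbb C$ and on its complement. So the limit satisfies
\begin{equation}\label{eq:pointwise}
q(\omega,K(j\omega))\le\delta
\end{equation}
on $[0,\bar\omega]$, first away from the endpoints and band edges, and then by continuity. Let $\bar\omega\to\infty$ and take a further subsequence. We obtain an entire function $K$, real on the real axis, which satisfies (\ref{eq:pointwise}) for all $\omega\ge0$. By Fatou's lemma, $K/(s+1)\in H_2$.

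\emph{Step 3: a linear controller.} Inequality (\ref{eq:pointwise}) implies (\ref{eq:geom}) with $z=K(j\omega)$ and $\sin\theta=\sqrt{1-\delta}/\gamma$. By Lemma \ref{lem:geom} and the connectedness of $B$, either $K$ or $-K$ satisfies (\ref{eq:feas}). Change the sign if necessary.

A function in $(s+1)H_2$ with bounded boundary values lies in $H_\infty$, by Smirnov's theorem \citep{duren1970}. So for $\alpha>0$, the function $K/(1+\alpha s)$ is continuous on the closed half plane, including infinity. It is thus a uniform limit of real polynomials in $(1-s)/(1+s)$. Taking $\alpha$ small shows that every $\theta'<\theta$ is feasible. Hence $\gamma_*\le\gamma/\sqrt{1-\delta}$, and we let $\epsilon\to0$. \hfill $\blacksquare$
\end{pf}

\begin{remark}
The lower bound also applies to every plant class that contains $\mc G(g)$, such as a class that includes damped, nonlinear or switched NI plants as well.
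\end{remark}

\begin{corollary}\label{cor:main}
Let $\gamma(g)$ be the infimum of the gains guaranteed on $\mc G(g)$ by controllers that satisfy Assumption I or II.

1. As $g\to0$, $\gamma(g)$ tends to $\gamma_*$, and so does the infimum over stable linear controllers.

2. For $W=1$ and fixed $g$, as $\Lambda\to\infty$,
\begin{equation*}
\frac2{\pi^2}\ln\Lambda-O(1)\le\gamma(g)\le\Big(\frac4{\pi^2}+o(1)\Big)\ln\Lambda .
\end{equation*}

3. For $W=1$ and any $g>0$, no controller satisfying Assumption I guarantees one finite gain on $\mc G(g)$ for all bands.
\end{corollary}
\begin{pf}
Stable linear controllers satisfy Assumption I, so the claims follow from Theorems \ref{thm:lin}--\ref{thm:main}. \hfill $\blacksquare$
\end{pf}

\section{Switched NI control for a bounded number of resonances}\label{sec:few}
The response $K(j\omega)=-j$ for $\omega>0$ would give the gain $\sqrt2$. It describes the ideal hysteretic damper, which is not causal \citep{crandall1970}. We now show that switching can imitate it when the number of resonances is bounded. Consider controllers
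\begin{equation}\label{eq:sw}
\dot\xi=A_\sigma(\xi-bv),\qquad u=b^T\xi,\qquad\xi(0)=0,
\end{equation}
with $|b|=1$ and finitely many matrices satisfying $A_i+A_i^T<0$. For $V=|\xi|^2/2$, we have
\begin{equation*}
\dot V=v\dot u+(\xi-bv)^TA_\sigma(\xi-bv)\le v\dot u-\epsilon_0\dot u^2
\end{equation*}
for some $\epsilon_0>0$. So (\ref{eq:sw}) is switched OSNI in the sense of Definition \ref{def:osni}. The design below retunes resonant controllers to the frequencies found in the measurement. This idea is known as adaptive positive position feedback \citep{rew2002}. What we add is a gain bound that holds for all disturbances.

\begin{theorem}\label{thm:few}
Suppose $W=1$. For every band $B$, integer $N\ge1$ and $\gamma>\sqrt2$, there are $g>0$ and a switched OSNI controller (\ref{eq:sw}) that satisfies Assumption I and guarantees the gain $\gamma$ on $\mc G_N(g)$. It switches only on a uniform time grid, using past values of $v$.
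\end{theorem}
\begin{pf}
Let $\epsilon>0$ be small. In this proof, the constants in $O(\cdot)$ depend only on $N$.

\emph{Step 1: free motions.} Let $S(t)=\sum_{k\le N}a_ke^{j\Omega_kt}$ with real $\Omega_k$. The Tur\'an--Nazarov inequality \citep{nazarov1994} states that $\sup_J|S|\le(C|J|/|E|)^{N-1}\sup_E|S|$ for an interval $J$ and a subset $E$ of positive measure, where $C$ is absolute. Taking $E=\{t\in I:|S(t)|^2\le2\|S\|_I^2/|I|\}$ gives
\begin{equation}\label{eq:turan}
\sup_J|S|=O(|I|^{-1/2})\|S\|_I\quad\text{if }I\subset J,\ |J|\le2|I|.
\end{equation}

Let $|I|=L$, $\ell=\epsilon^2L$ and $\Delta=4/\ell$. We claim that the part of $S1_I$ with frequencies at distance at least $\Delta$ from all $\Omega_k$ has norm $O(\epsilon)\|S\|_I$. Let $F_k$ be convolution with $\ell^{-1}e^{j\Omega_kt}1_{[0,\ell]}$. The filter $\prod_k(1-F_k)$ has gain at least $2^{-N}$ at those frequencies, and it annihilates $S$. Its response to $S1_I$ is therefore supported on two intervals of length $N\ell$. That response is bounded by $2^N\sup_I|S|$, so the claim follows from (\ref{eq:turan}).

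\emph{Step 2: the subsystems.} Put $H=\lceil\epsilon^{-2}\rceil$ and $B'=[\omega_a/2,2\omega_b]$. Consider at most $H^2$ distinct points $\varpi\in B'$. For each, take the block
\begin{equation*}
A=\begin{bmatrix}-\alpha&\varpi\\-\varpi&-\alpha\end{bmatrix},\qquad b=\begin{bmatrix}\sqrt{2\alpha/\varpi}\\0\end{bmatrix},
\end{equation*}
whose transfer function in (\ref{eq:sw}) is
\begin{equation*}
\frac{2\alpha}{\varpi}\,\frac{\alpha s+\alpha^2+\varpi^2}{(s+\alpha)^2+\varpi^2}.
\end{equation*}
As $\alpha\to0$, its value at $j\varpi$ tends to $-j$ and its peak gain tends to $1$. It tends to zero uniformly at frequencies away from $\pm\varpi$.

Connect these blocks in parallel with a scalar block $A=-\alpha$, whose entry in $b$ makes $|b|=1$. The scalar block has gain at most $1$, and tends to zero uniformly away from $\omega=0$. For small $\alpha$, the total transfer function $K$ satisfies $\|K\|_\infty<1+\epsilon$, and $|K(j\varpi)+j|<\epsilon$ at all the chosen points. After adding decoupled states and rotating coordinates, all such systems have dimension $2H^2+1$ and the same $b$.

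By compactness of $(B')^{H^2}$, there are finitely many such systems $K_i$ and a number $r>0$ with the following property. For any set of at most $H^2$ points of $B'$, some $K_i$ satisfies $|K_i(j\omega)+j|<\epsilon$ at all $\omega$ within distance $r$ of these points.

\emph{Step 3: the switching rule.} Take $L$ so large that $\Delta<\min\{r,\omega_a/4\}$. Divide time into \emph{slots} of length $L$, and group these into \emph{frames} of $H$ slots. All signals are zero for $t<0$. A \emph{cell} is an interval $[k\Delta,(k+1)\Delta)\subset B'$ with $k$ an integer. It is \emph{active} in a slot $I$ if it carries more than the fraction $\epsilon^2$ of the energy of $v1_I$. At most $H$ cells are active in a slot. In each slot, use the first $K_i$ that satisfies $|K_i+j|<\epsilon$ on all cells that were active earlier in the same frame.

Run $P$ copies of this controller, with time grids shifted by $0,L/P,\dots,(P-1)L/P$, and let $u$ be their average output. After the states are scaled by $P^{-1/2}$, this is again of the form (\ref{eq:sw}). The transition matrices of each copy are bounded by $e^{-a(t-s)}$, where $a>0$ is independent of $L$ and $P$. The switching rule is periodic and Borel, and has finite memory. Truncating the variation of constants formula therefore verifies Assumption I.

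Let $\tilde u$ be the average output that would result if each copy started each of its slots from the zero state. Then $\|\tilde u\|_T\le(1+\epsilon)\|v\|_T$. The fraction of copies with a slot boundary in $(s,t]$ is at most $1/P+(t-s)/L$, so
\begin{equation*}
|u(t)-\tilde u(t)|\le C\int_0^te^{-a(t-s)}\Big(\frac1P+\frac{t-s}L\Big)|v(s)|\,ds,
\end{equation*}
with $C$ independent of $L$ and $P$. Fix $L$ and $P$ so large that
\begin{equation}\label{eq:ubound}
\|u-\tilde u\|_T\le\epsilon\|v\|_T,\qquad\|u\|_T\le(1+2\epsilon)\|v\|_T .
\end{equation}

\emph{Step 4: the plant.} Put $g=\epsilon/(\omega_bHL)$ and let $G\in\mc G_N(g)$. Let $y_k$ be the output of the $k$th term of (\ref{eq:plant}), and put $Z_k=y_k-j\dot y_k/\Omega_k$. Write $Z=\sum Z_k=y-jz$. Since $\dot Z_k=j\Omega_kZ_k-jc_k\Omega_kf$,
\begin{equation}\label{eq:action}
\langle f,z\rangle_T=\sum_k\frac{|Z_k(T)|^2}{2c_k\Omega_k}\ge0 .
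\end{equation}
Fix $T$ and put $R=\|Z\|_T+\|f\|_T$. We claim that
\begin{align}
\langle\tilde u,z\rangle_T+\langle v,y\rangle_T&=\re\int_0^T(v-j\tilde u)\bar Z=O(\epsilon)R\|v\|_T,\label{eq:claim1}\\
\|y\|_T^2-\|z\|_T^2&=\re\int_0^TZ^2=O(\epsilon)R^2,\label{eq:claim2}
\end{align}
where the bar denotes conjugation. By averaging, it suffices to treat one copy.

For each frame $J$ that meets $[0,T]$, let $S_J$ be the free motion of $Z$ through the plant state at the start of $J$. Let $J^-$ be the preceding frame. The choice of $g$ gives $\|Z-S_J\|_E\le\epsilon\|f\|_E$, both for $E=J\cap(-\infty,T]$ and for $E=J^-$. The first case lets us replace $Z$ by $S_J$ on each frame in (\ref{eq:claim1}) and (\ref{eq:claim2}). The second, with (\ref{eq:turan}), gives $\sum_J\|S_J\|_J^2=O(R^2)$. Also by (\ref{eq:turan}), each slot $I\subset J$ satisfies
\begin{equation}\label{eq:slot}
\|S_J\|_I=O(H^{-1/2})\|S_J\|_J=O(\epsilon)\|S_J\|_J .
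\end{equation}

Let $U$ be the union of the cells that contain some $\Omega_k$ and of their neighbours. It has at most $3N$ cells. Call a slot \emph{bad} if it contains $T$, or if a cell of $U$ is active in it for the first time in its frame. There are at most $3N+1$ bad slots per frame. By (\ref{eq:slot}) and the Cauchy--Schwarz inequality, their total contribution is within the claimed bounds.

For any other slot $I$ before $T$, the integral in (\ref{eq:claim1}) is the inner product of $(1-jK_i)(v1_I)$ and $S_J1_I$ in $L_2(\mathbb R)$. Apply Plancherel's theorem and note that $|1-jK_i|=|K_i+j|\le3$. By Step 1, frequencies outside $U$ contribute $O(\epsilon)\|v\|_I\|S_J\|_I$. So does each cell of $U$, because either it is inactive in $I$ or $|K_i+j|<\epsilon$ on it. Since $U$ and $-U$ are disjoint, Step 1 also gives $\int_IS_J^2=O(\epsilon)\|S_J\|_I^2$. Summing over slots proves (\ref{eq:claim1}) and (\ref{eq:claim2}).

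\emph{Step 5: the gain.} We drop the subscript $T$. For small $\epsilon$, (\ref{eq:claim2}) implies $R=O(\|x\|)$. With (\ref{eq:action}), it also gives $\|f-z\|\le(1+O(\epsilon))\|x\|$. By (\ref{eq:ubound}) and (\ref{eq:claim1}),
\begin{align*}
\langle x,w\rangle&=\langle f-z,u\rangle+\langle u,z\rangle+\langle v,y\rangle\\
&\le\|x\|\|u\|+O(\epsilon)\|x\|\|w\|\le\big(2^{-1/2}+O(\epsilon)\big)\|x\|\|w\| .
\end{align*}
Hence $\|x-w\|^2\ge(1/2-O(\epsilon))\|x\|^2$. This is (\ref{eq:gain}) when $\epsilon$ is small enough. \hfill $\blacksquare$
\end{pf}

\begin{remark}
In Theorem \ref{thm:few}, both $g$ and the controller depend on $B$, $N$ and $\gamma$. The lower bounds hold for every $g$, so the comparison is still on equal terms. On the same class $\mc G_N(g)$, stable linear controllers cannot go below $\gamma_*$, and $\gamma_*/\sqrt2\to\infty$ as $\Lambda\to\infty$. Once the bound on $N$ is removed, Theorem \ref{thm:main} shows that the switched controller cannot go below $\gamma_*$ either.
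\end{remark}

\section{Illustrative Example}\label{sec:ex}
Consider the HIGS used as a controller by \citet{shi2023switching}, with parameters $k_h,\omega_h>0$ and zero initial state. It integrates $\omega_hv$ while keeping its output between $0$ and $k_hv$. Solving between successive zeros of $v$ gives $u=\Pi v^+-\Pi v^-$, where $v^\pm=\max\{\pm v,0\}$ and
\begin{equation*}
(\Pi a)(t)=\min\Big\{\omega_h\!\int_0^t\!a,\ \min_{0\le s\le t}\Big(k_ha(s)+\omega_h\!\int_s^t\!a\Big)\Big\}.
\end{equation*}
This formula extends the HIGS to all continuous inputs.

For $t\ge L$, let $\Pi_La$ be the inner minimum restricted to $s\in[t-L,t]$. Then $\Pi a\le\Pi_La$. If the two differ at $t$, then $(\Pi a)(t)\ge\omega_h\int_{t-L}^ta$. Choosing $s$ where $a$ is at most its mean over the window gives $\Pi_La\le(1+k_h/(\omega_hL))\Pi a$. Since $\Pi a\le k_ha$, the finite memory controller $u_L=\Pi_Lv^+-\Pi_Lv^-$ satisfies
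\begin{equation*}
|u(t)-u_L(t)|\le\frac{k_h^2}{\omega_hL}|v(t)|,\qquad t\ge L.
\end{equation*}
So Assumption I holds. The map $\Pi_L$ is Lipschitz in the maximum norm on its window. Truncating impulse responses therefore shows that the assumption also holds when stable linear filters are placed before and after the HIGS, and for sums of such branches and linear ones.

Now let $W=1$ and let the band span three decades, so that $\Lambda=10^3$ and $\mu(\Lambda)\approx2.640$. Then (\ref{eq:bounds}) gives $0.39<\theta_*<0.491$, and hence
\begin{equation*}
2.12<\gamma_*<2.64 .
\end{equation*}
No choice of HIGS parameters and filters in this architecture guarantees a gain below $\gamma_*$ on $\mc G(g)$, for any $g$. For small $g$, a linear SNI controller comes arbitrarily close to $\gamma_*$. If the structure is known to have at most ten resonances and $g$ is small enough, the controller of Theorem \ref{thm:few} guarantees the gain $1.42$, while every stable linear controller still has a worst-case gain above $2.12$.

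\section{Conclusion}\label{sec:con}
For undamped single-input single-output structures with any number of resonances in a band, switched and nonlinear controllers satisfying Assumption I or II have the same optimal guaranteed gain as linear controllers in the limit of small DC gain. In the unweighted problem this gain grows as $(2/\pi^2)\ln\Lambda$, whereas switched OSNI controllers approach $\sqrt2$ when the number of resonances is bounded and the DC gain is small enough.

Two questions remain open. For a fixed DC gain, the bounds of Corollary \ref{cor:main} differ asymptotically by a factor of two. We also do not know whether a controller that violates both assumptions can guarantee a gain below $\gamma_*$ on $\mc G(g)$.

\begin{thebibliography}{99}
\bibitem[Ahlfors(1973)]{ahlfors1973} L.V. Ahlfors. \emph{Conformal Invariants}. McGraw-Hill, 1973.

\bibitem[Beker et~al.(2001)]{beker2001} O. Beker, C.V. Hollot and Y. Chait. Plant with integrator: an example of reset control overcoming limitations of linear feedback. \emph{IEEE Trans. Automat. Control}, 46(11), 2001.

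\bibitem[Bogachev(1998)]{bogachev1998} V.I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[Boyd and Chua(1985)]{boyd1985} S. Boyd and L.O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.}, 32(11), 1985.

\bibitem[Bussgang(1952)]{bussgang1952} J.J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, MIT Research Laboratory of Electronics, 1952.

\bibitem[Crandall(1970)]{crandall1970} S.H. Crandall. The role of damping in vibration theory. \emph{J. Sound Vib.}, 11(1), 1970.

\bibitem[Deenen et~al.(2017)]{deenen2017} D.A. Deenen, M.F. Heertjes, W.P.M.H. Heemels and H. Nijmeijer. Hybrid integrator design for enhanced tracking in motion control. In \emph{American Control Conference}, 2017.

\bibitem[Duren(1970)]{duren1970} P.L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

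\bibitem[Gelb and Vander Velde(1968)]{gelb1968} A. Gelb and W.E. Vander Velde. \emph{Multiple-Input Describing Functions and Nonlinear System Design}. McGraw-Hill, 1968.

\bibitem[Georgiou and Smith(1997)]{georgiou1997} T.T. Georgiou and M.C. Smith. Robustness analysis of nonlinear feedback systems: an input-output approach. \emph{IEEE Trans. Automat. Control}, 42(9), 1997.

\bibitem[Ghallab et~al.(2018)]{ghallab2018} A.G. Ghallab, M.A. Mabrok and I.R. Petersen. Extending negative imaginary systems theory to nonlinear systems. In \emph{IEEE Conference on Decision and Control}, 2018.

\bibitem[Helton and Merino(1998)]{helton1998} J.W. Helton and O. Merino. \emph{Classical Control Using $H^\infty$ Methods: Theory, Optimization, and Design}. SIAM, 1998.

\bibitem[Khargonekar and Poolla(1986)]{khargonekar1986} P.P. Khargonekar and K.R. Poolla. Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers. \emph{Systems Control Lett.}, 6(5), 1986.

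\bibitem[Lanzon and Petersen(2008)]{lanzon2008} A. Lanzon and I.R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. \emph{IEEE Trans. Automat. Control}, 53(4), 2008.

\bibitem[McFarlane and Glover(1992)]{mcfarlane1992} D. McFarlane and K. Glover. A loop shaping design procedure using $H_\infty$ synthesis. \emph{IEEE Trans. Automat. Control}, 37(6), 1992.

\bibitem[Nazarov(1994)]{nazarov1994} F.L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.}, 5(4), 1994.

\bibitem[Petersen and Lanzon(2010)]{petersen2010} I.R. Petersen and A. Lanzon. Feedback control of negative-imaginary systems. \emph{IEEE Control Syst. Mag.}, 30(5), 2010.

\bibitem[Petersen et~al.(2000)]{petersen2000} I.R. Petersen, V.A. Ugrinovskii and A.V. Savkin. Nonlinear versus linear control. In \emph{Robust Control Design Using $H^\infty$ Methods}. Springer, 2000.

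\bibitem[Poolla and Shamma(1995)]{poolla1995} K. Poolla and J.S. Shamma. Optimal asymptotic robust performance via nonlinear controllers. \emph{Int. J. Control}, 62(6), 1995.

\bibitem[Poolla and Tikku(1995)]{tikku1995} K. Poolla and A. Tikku. Robust performance against time-varying structured perturbations. \emph{IEEE Trans. Automat. Control}, 40(9), 1995.

\bibitem[Poolla and Ting(1987)]{poolla1987} K. Poolla and T. Ting. Nonlinear time-varying controllers for robust stabilization. \emph{IEEE Trans. Automat. Control}, 32(3), 1987.

\bibitem[Rew et~al.(2002)]{rew2002} K.-H. Rew, J.-H. Han and I. Lee. Multi-modal vibration control using adaptive positive position feedback. \emph{J. Intell. Mater. Syst. Struct.}, 13(1), 2002.

\bibitem[Shakouri et~al.(2026)]{shakouri2026} A. Shakouri, M. Heidema and H.J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

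\bibitem[Shamma and Zhao(1993)]{shamma1993} J.S. Shamma and R. Zhao. Fading-memory feedback systems and robust stability. \emph{Automatica}, 29(1), 1993.

\bibitem[Shi et~al.(2023a)]{shi2023switching} K. Shi, I.R. Petersen and I.G. Vladimirov. Nonlinear negative imaginary systems with switching. arXiv:2304.00694, 2023.

\bibitem[Shi et~al.(2023b)]{shi2023higs} K. Shi, N. Nikooienejad, I.R. Petersen and S.O.R. Moheimani. Negative imaginary control using hybrid integrator-gain systems: application to MEMS nanopositioner. arXiv:2310.15828, 2023.

\bibitem[Shi et~al.(2026)]{shi2026} K. Shi, D. Dadkhah, I.R. Petersen and S.O.R. Moheimani. Digital control of negative imaginary systems using discrete-time multi-HIGS: application to a dual-stage MEMS force sensor. arXiv:2604.10176, 2026.

\bibitem[van den Eijnden et~al.(2020)]{eijnden2020} S.J.A.M. van den Eijnden, M.F. Heertjes, W.P.M.H. Heemels and H. Nijmeijer. Hybrid integrator-gain systems: a remedy for overshoot limitations in linear control? \emph{IEEE Control Syst. Lett.}, 4(4), 2020.

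\bibitem[Xiong et~al.(2010)]{xiong2010} J. Xiong, I.R. Petersen and A. Lanzon. A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems. \emph{IEEE Trans. Automat. Control}, 55(10), 2010.
\end{thebibliography}

\end{document}
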